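# Combinatorial Blocking Bandits without the Hereditary Property

Claude

*Autonomous unpublished manuscript*

## Abstract

In combinatorial blocking bandits, a player chooses a feasible set of arms in every round, and each chosen arm is then blocked for a random time. The known guarantees require subsets of feasible sets to be feasible, which excludes paths, spanning trees and complete assignments. Without this *hereditary property*, a ratio of $k^{-1/2+\epsilon}$ on $k$ arms is known to be NP-hard, and the usual linear relaxation can be off by a factor of order $k$.

We prove that the exponent $1/2$ is the right one. A greedy algorithm that puts prices on the arms collects an $\tilde\Omega(k^{-1/2})$ fraction of the optimal reward, for every feasible family, all independent delay distributions and every horizon. The guarantee persists when an adversary changes the family and the rewards from round to round. There it is optimal up to logarithmic factors, even among algorithms of unbounded power.

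For matroid bases, we show that the randomness of the delays decides tractability: deterministic delays admit a $1/5$-approximation, while stochastic delays make a ratio of $k^{-1/9}$ NP-hard. Finally, when rewards and delays are unknown, we obtain polylogarithmic approximate regret with no dependence on reward gaps.

## 1 Introduction

The *blocking bandits* model (Basu et al., 2019) describes actions that need time to recover: an arm that has been pulled stays unavailable for a number of rounds, called its *delay*. Atsidakou et al. (2021) extended the model to combinatorial actions and stochastic delays. They showed that greedy, given an exact oracle, earns half of the optimal reward when the feasible family is hereditary. For general families they proved that no efficient algorithm attains a ratio of $k^{-1/2+\epsilon}$ unless P = NP. They gave no algorithm for that case.

Many standard action sets are not hereditary. A route needs all of its links, a broadcast needs a whole spanning tree, and a shift needs a worker for every job. One blocked arm can then make many available arms useless.

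In this paper we determine what can be achieved for arbitrary families. Ordinary set packing, which has neither time nor randomness, already costs a factor of about $\sqrt k$. We show that reuse, random delays and adversarially changing constraints together cost only logarithmic factors more.

### 1.1 Central Challenges and Main Contributions

**Model.** In each round the player either idles or plays a feasible set of available arms. Each arm of the set is then blocked for an independent random time. The player can maximize reward minus price over the available feasible sets, for any prices on the arms. The benchmark is the optimal adaptive policy.

**Challenge: The linear relaxation fails.** Earlier analyses of blocking bandits use the fact that an arm of mean delay $d_i$ is pulled at rate at most $1/d_i$. Without the hereditary property, this relaxation can exceed the optimum by a factor $\Omega(k)$, even when there is only one nonempty feasible set. No method of rounding it can approach $\sqrt k$.

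**Contribution 1:** We give an efficient algorithm with ratio $1/(\sqrt k\,\mathrm{polylog}(k,d_{\max}))$ for every instance, where $d_{\max}$ is the largest delay (Theorem 4). It does not need the horizon and has no additive loss. For polynomially bounded delays, this matches the exponent in the hardness result. The algorithm also handles arbitrary set-function rewards revealed online, with a logarithmic dependence on their range. In that setting the loss of $\sqrt k$ is unconditionally necessary (Theorem 2).

**Challenge: Comparing two random trajectories.** Without a relaxation, we must argue that the sets played by the optimal policy are often available to the algorithm. If the two are run independently, a large set will almost always contain an arm that is blocked for the algorithm. Their delays have to be correlated, although they pull arms at different times and different rates.

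**Contribution 2:** We construct a coupling in which the optimal policy looks back over a window of random length and reuses the *oldest* unused delay that the algorithm drew in that window (Lemma 2). It preserves the law of both policies. It also bounds the number of conflicts between them by a quantity that the algorithm can compute as it runs. We use this quantity as the price of an arm.

**Challenge: Structured families.** The known hardness comes from the difficulty of finding disjoint feasible sets. For matroid bases and bipartite matchings that task is easy, so one may hope for much better ratios.

**Contribution 3:** This hope is justified for deterministic delays and, up to logarithms, for delays with exponential tails (Theorem 5). It fails for general delays, even if every mean delay is below $2$ (Theorem 3).

| Feasible family | Deterministic delays | Arbitrary delays |
|---|---|---|
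| Hereditary (Atsidakou et al., 2021) | $1/2$ | $1/2$ |
| Matroid bases | $1/5$ | $k^{-1/9}$ is NP-hard |
| Totally unimodular | $\Omega(1/\log d_{\max})$ | $k^{-1/9}$ is NP-hard |
| Arbitrary, possibly changing | $\tilde\Omega(k^{-1/2})$, optimal exponent | $\tilde\Omega(k^{-1/2})$, optimal exponent |

**Challenge: Unknown distributions.** Our prices depend on the probabilities of rare, long delays. These must be learned together with the rewards.

**Contribution 4:** We show that optimistic estimates within a constant factor suffice. After a constant-factor loss in the ratio, the approximate regret grows as $\log^2T$ and involves no gaps (Theorem 6).

### 1.2 Related Work

Blocking bandits have also been studied with contexts (Basu et al., 2021), with adversarial rewards (Bishop et al., 2020), and over the independent sets of a matroid (Papadigenopoulos & Caramanis, 2021). All of these families are hereditary. Without blocking, the learning problem is well understood for arbitrary families (Kveton et al., 2015; Wang & Chen, 2017).

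When arms never return, a factor of $\sqrt k$ is classical for set packing (Halldórsson et al., 2000) and for combinatorial auctions (Lehmann et al., 2002; Dobzinski et al., 2006). Krysta & Vöcking (2012) obtain bounds of this order online. Dean et al. (2005) obtain one for a stochastic packing problem that ends at the first overflow. We borrow load-dependent prices from Awerbuch et al. (1993) and the random choice of a class of requests from Awerbuch et al. (1994).

For bundles of reusable resources with known arrival distributions, Baek & Ma (2022) give guarantees that are, in general, inversely proportional to the bundle size. To our knowledge, no loss of $k^{1-\Omega(1)}$ was known for arbitrary bundles and delay distributions. The idea of passing the algorithm's duration samples to the benchmark comes from the single-resource-per-request analyses of Gong et al. (2022) and Baek & Wang (2023). In the version described by the latter, the benchmark receives the most recent sample. Section 4 explains why we need a different rule.

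Our result for matroid bases with deterministic delays concerns a matroid version of pinwheel covering (Kawamura & Soejima, 2020). Its first step uses the matroid intersection formulation of Mendoza-Cadena et al. (2026). They bound the gaps between uses of an element from above, whereas we must bound them from below.

## 2 Preliminaries

Let $A$ be a set of $k$ arms and let $\mathcal I\subseteq 2^A$ be any family containing $\emptyset$. Let $r$ be the largest size of a set in $\mathcal I$. If arm $i$ is pulled in round $t$, it pays $X_{i,t}\in[0,1]$ and becomes available again in round $t+D_{i,t}$, where $D_{i,t}\in\{1,\dots,d_{\max}\}$. The pairs $(X_{i,t},D_{i,t})$ are independent across arms and rounds, and identically distributed across rounds. Their means are $\mu_i$ and $d_i$, and $D_i$ denotes a generic delay of arm $i$.

Initially all arms are available. A *play* chooses a nonempty feasible set of available arms and *pulls* each of them. We write $u(S)=\sum_{i\in S}u_i$ for a vector $u$. This is the model of Atsidakou et al. (2021) with the hereditary condition removed. We call its instances *fixed*.

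In an *online* instance, an adversary fixes in advance functions $v_1,v_2,\ldots:2^A\to\mathbb R_{\ge0}$ with $v_t(\emptyset)=0$. The player sees $v_t$ in round $t$ and earns $v_t(S)$ by playing $S$. Our algorithm only plays sets of positive value, so a fixed instance is the special case $v_t(S)=\mu(S)\,\mathbb I(S\in\mathcal I)$.

**Definition 1 (Demand oracle).** Given $F\subseteq A$ and prices $c\in\mathbb R^A_{\ge0}$, a demand oracle returns a set $S\subseteq F$ maximizing $v_t(S)-c(S)$.

For fixed instances, this amounts to maximizing a linear function with coefficients of either sign over the feasible subsets of $F$. It takes polynomial time for matroid bases, perfect matchings, paths in acyclic graphs and explicitly listed families. For hereditary families it is equivalent to the exact oracle of Atsidakou et al.

Let $\mathrm{Rew}^\pi(T)$ be the expected reward of policy $\pi$ in $T$ rounds. Let $\mathrm{Rew}^*(T)$ be its maximum over the following policies.

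**Condition 1.** The benchmark knows $T$, all distributions and all functions $v_t$. It learns each delay immediately after the pull, and not before.

This benchmark is at least as strong as one that only observes availability. Our hardness proofs apply to both. The $\rho$-*regret* of $\pi$ is $\rho\,\mathrm{Rew}^*(T)-\mathrm{Rew}^\pi(T)$.

For a fixed instance, the *linear relaxation* is
$$V=\max\{\mu\cdot z:\ z\in\mathrm{conv}(\mathcal I),\ z_i\le 1/d_i\ \text{ for all } i\}.$$
The delays drawn by one arm within $T$ rounds sum to at most $T+d_{\max}$. So the expected pull counts of any policy, divided by $T+d_{\max}$, form a feasible point, and
$$\mathrm{Rew}^*(T)\le (T+d_{\max})V.\tag{1}$$

Finally, let $H=2^h$ be the least power of two with $H\ge\max\{2,d_{\max}\}$. For $j\in[h]$, a delay has *scale* $j$ if it lies in $(2^{j-1},2^j]$. A delay of $1$ has no scale and blocks nothing. We set
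$$p_{ij}=\mathbb P(D_i\text{ has scale }j),\qquad q_{ij}=\mathbb P(D_i>2^{j-1}),$$
$$\Gamma=2\ln(4kH^3)+2,\qquad B=\sqrt{k\Gamma}.$$

## 3 Computational and Unconditional Hardness

Complete proofs for this section are in Appendix A. Our reductions start from the following result.

**Theorem 1 (Zuckerman, 2007).** *For every $\epsilon>0$, it is NP-hard to approximate the independence number $\alpha(G)$ of an $n$-vertex graph within a factor $n^{1-\epsilon}$.*

We state hardness for approximating $\mathrm{Rew}^*(T)$ with $T$ polynomially bounded. An efficient policy can be simulated to estimate its reward, so the same ratios are impossible for efficient policies unless NP $\subseteq$ BPP.

We first record the two barriers that our algorithm meets. Both use standard constructions. Part (a) is the hardness bound of Atsidakou et al., in a form for which a demand oracle is evidently available.

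**Theorem 2.** *The following hold for deterministic delays with $d_{\max}\le k$.*

*(a) For every $\epsilon>0$, it is NP-hard to approximate $\mathrm{Rew}^*(T)$ within $k^{1/2-\epsilon}$ on fixed instances whose feasible sets are listed explicitly.*

*(b) For infinitely many $k$, no randomized algorithm has ratio above $2/\sqrt k$ on online instances with values in $\{0,1\}$.*

The next statement shows that the two tools used for hereditary families cannot reach these barriers.

**Proposition 1.** *(a) There are fixed instances with a single nonempty feasible set for which $V=k/2$ and $\limsup_T\mathrm{Rew}^*(T)/T\le2$.*

*(b) Suppose $\mathcal I$ is accessible only through exact maximization of nonnegative weights over the feasible subsets of a queried set. Then, for every $\epsilon>0$, an algorithm with polynomially many queries and rounds has worst-case ratio $O(k^{-1+\epsilon})$.*

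We now show that stochastic delays create hardness in families that are easy under deterministic delays.

**Theorem 3.** *It is NP-hard to approximate $\mathrm{Rew}^*(T)$ within $k^{1/9}$ when the nonempty feasible sets are the bases of a transversal matroid. This holds even if $d_{\max}\le k^2$ and $d_i<2$ for every arm. The same is true for the matchings that cover one side of a bipartite graph.*

*Proof sketch.* Each vertex of a graph $G$ has a rewarding worker who eventually leaves for a long time. Each edge has a worker with short absences. An absence can be covered unless the workers of both endpoints have left. We take many copies of this system, all of which must be staffed at once. Uncovered absences then dominate, unless the departed workers form a nearly independent set in a typical copy. The optimal reward is therefore proportional to $\alpha(G)$. ∎

## 4 Full-Information Setting

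In this section the distributions are known. Divide time into *blocks* of $H$ rounds. For a policy running in a block, let $n_{ij}(t)$ be the number of its pulls of arm $i$ in rounds $s$ of that block with $t-2^j<s<t$. For a parameter $g\in\{0,\dots,h\}$, define the price
$$c_t(S)=\sum_{i\in S}\sum_{j>g}p_{ij}\,\bigl(1+n_{ij}(t)\bigr).\tag{2}$$
The algorithm receives a set $\Theta$ of $K$ thresholds, each twice the previous one.

**PRICED-GREEDY:** Toss a fair coin to select the odd or the even blocks, and idle in the others. At the start of a selected block, draw $\theta\in\Theta$ and $g\in\{0,\dots,h\}$ independently and uniformly. In each round $t$ of the block, unless resting, find the available set $S$ that maximizes
$$v_t(S)-\frac{\theta}{4B}\,c_t(S).$$
If the maximum is at least $\theta/2$, play $S$ and rest for the next $2^g-1$ rounds. Otherwise idle.

The algorithm makes at most one oracle call per round. All arms are available at the start of each selected block.

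**Theorem 4.** *For every horizon $T$, PRICED-GREEDY collects at least $\rho\,\mathrm{Rew}^*(T)$ in expectation, where*
$$\rho=\frac1{32\,B\,h(h+1)K}=\Omega\!\left(\frac1{K\sqrt{k\log(kH)}\,\log^2H}\right),$$
*in each of the following cases.*

*(a) The instance is fixed, $\mu^*=\max_{S\in\mathcal I}\mu(S)>0$, and $\Theta=\{2^{-a}\mu^*:0\le a\le h+4\}$. Here $K=h+5$.*

*(b) The instance is online, all nonzero values lie in $[1,\Phi]$, and $\Theta$ consists of the powers of two in $[1,\Phi]$. Here $K=\lfloor\log_2\Phi\rfloor+1$.*

We analyze a single block. Let $R$ be its optimal expected reward when all arms are initially available. Any single set can be played on its own, so $v_t(S)\le R$ for every round $t$ of the block and every $S$.

The first step is to limit how often the benchmark pulls an arm. Call a policy *regular* if, on every trajectory, for every arm $i$, scale $j$ and interval of $2^j$ rounds,
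$$q_{ij}\cdot(\text{number of pulls of }i\text{ in the interval})\le\Gamma.\tag{3}$$

**Lemma 1.** *Some deterministic regular policy $\sigma$ earns at least $3R/4$ in the block.*

*Proof.* Backward induction gives a deterministic optimal policy. Let $\Lambda=\ln(4kH^3)$. Fix $i$ and $j$ with $q=q_{ij}>0$, and an interval of $2^{j-1}$ rounds. If arm $i$ is pulled more than $n=\lceil\Lambda/q\rceil$ times in this interval, then the first $n$ of these pulls all have delay at most $2^{j-1}$. This has probability at most $(1-q)^n\le e^{-\Lambda}$.

There are at most $khH\le kH^2$ choices of arm, scale and starting round. So with probability at least $1-1/(4H)$, each such count is at most $(\Lambda+1)/q$. This implies (3), because an interval of $2^j$ rounds consists of two such intervals.

Let $\sigma$ follow the optimal policy, but stop just before a play that would violate (3). It stops with probability at most $1/(4H)$, and then loses at most $HR$. ∎

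The second step is the coupling. Given two policies $\pi$ and $\sigma$, a *collision* is a pair $(i,t)$ such that $\sigma$ pulls $i$ in round $t$ while $i$ is blocked for $\pi$. Its scale is the scale of the delay that blocks $\pi$.

Collisions would be rare if $\sigma$ always received the latest delay drawn by $\pi$. That rule, however, changes the law of $\sigma$. Suppose an arm has a very long delay with small probability and delay $1$ otherwise, and $\pi$ pulls it until it is blocked. Then the latest sample is always the long one. Taking the oldest sample avoids this bias, and restricting to a window of random length keeps stale samples out of the way.

**Lemma 2 (Coupling).** *Let $\pi$ be any policy for the block, choosing $A_t$ in round $t$, and let $\sigma$ be any deterministic policy. They can be run on one probability space, each with its correct law, so that for every $g$,*
$$\mathbb E[\text{number of collisions of scale greater than }g]\le h\,\mathbb E\sum_t c_t(A_t),$$
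*where $c_t$ is computed from the pulls of $\pi$.*

*Proof.* **Construction.** Run $\pi$ with its own independent delays. When it pulls arm $i$ in round $s$, it leaves a *token* $(i,s)$ carrying the delay it drew. Independently, draw *labels* $J_{i,t}$ uniformly from $[h]$. When $\sigma$ pulls $i$ in round $t$, it takes the oldest untaken token $(i,s)$ with
$$t-2^{J_{i,t}}<s<t$$
and uses the delay on that token. If there is no such token, it uses a fresh sample of $D_i$. The policy $\pi$ is not affected by $\sigma$, so its law is correct.

**The law of $\sigma$.** Fix a possible trajectory of $\sigma$. It consists of a set $\mathcal P$ of pulls $(i,t)$ and delays $y_{i,t}$ with $\mathbb P(D_i=y_{i,t})>0$. Consider a *scripted* player who makes exactly the pulls in $\mathcal P$, ignores blocking, and obtains delays by the same rule. By induction on the round, $\sigma$ follows the fixed trajectory if and only if the scripted player receives the delays $y$. It therefore suffices to show that this event has probability $\prod_{(i,t)\in\mathcal P}\mathbb P(D_i=y_{i,t})$.

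Condition on the labels. We claim that tokens created after round $s$ have no effect on which scripted pulls take the tokens created by round $s$. To see this, compare the runs with and without the later tokens, one scripted pull at a time. Suppose the same early tokens are untaken in both runs. If one of them lies in the pull's window, both runs take the oldest such token. Otherwise neither run takes an early token. The claim follows by induction.

Consequently, when $\pi$ decides to pull $i$ in round $s$, it is already determined which scripted pull, if any, will take the token $(i,s)$. This happens before the token's delay is drawn. Likewise, it is known before a fresh sample is drawn which scripted pull will use it. So each scripted pull is tied to exactly one sample, before that sample is drawn.

Reveal the samples in order of time. Over the scripted pulls whose samples have been revealed, form the product
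$$\prod\frac{\mathbb I(\text{the sample tied to }(i,t)\text{ equals }y_{i,t})}{\mathbb P(D_i=y_{i,t})}.$$
Each new factor has conditional mean $1$, so the product is a martingale with mean $1$. At the end it ranges over all of $\mathcal P$, which gives the required probability.

**Counting collisions.** Call a collision $(i,t)$ *matched* if $J_{i,t}$ equals its scale. This label is independent of the trajectory of $\pi$ and of the action of $\sigma$ in round $t$, taken together. Hence each collision is matched with probability $1/h$.

Consider a token $(i,s)$ whose delay $D$ has scale $j$, and a matched collision $(i,t)$ caused by it. Then $s<t<s+D\le s+2^j$, so the token lies in the window of this pull. The token is also untaken: had $\sigma$ taken it in a round $t'\in(s,t)$, arm $i$ would be unavailable to $\sigma$ until round $t'+D>t$. The pull therefore takes a token $(i,s')$ with
$$s-2^j<s'\le s.$$
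There are $1+n_{ij}(s)$ such tokens, and each is taken at most once. So $(i,s)$ causes at most $1+n_{ij}(s)$ matched collisions.

Given the past of $\pi$, a new token has scale $j$ with probability $p_{ij}$. Summing over tokens and over $j>g$, the expected number of matched collisions of scale greater than $g$ is at most $\mathbb E\sum_tc_t(A_t)$. Multiplying by $h$ completes the proof. ∎

The third step charges the benchmark's plays to those of the algorithm. The *level* of a set $S$ is the least $g\in\{0,\dots,h\}$ with
$$\sum_{i\in S}\mathbb P(D_i>2^g)\le B.$$
The value $g=h$ always qualifies. A play has *type* $(\theta,g)$ if its set has level $g$ and its value lies in $[\theta,2\theta)$.

**Definition 2 (Eager policy).** A policy is $(\theta,g)$-*eager* if it rests for $2^g-1$ rounds after each play and, when not resting, makes some play whenever an available set $S$ satisfies $v_t(S)\ge\theta$ and $c_t(S)\le2B$. The *payment* for a play $A_t$ is
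$$\frac\theta2+\frac{\theta}{4B}c_t(A_t).$$

**Lemma 3.** *Let $\pi$ be $(\theta,g)$-eager, and let $\sigma$ be deterministic and regular. The expected reward of $\sigma$ from plays of type $(\theta,g)$ is at most $8Bh$ times the expected total payment of $\pi$.*

*Proof.* Use the coupling of Lemma 2. Let $P$ be the number of plays of $\pi$, and let $C=\sum_tc_t(A_t)$. Split the plays $(t,S)$ of $\sigma$ of type $(\theta,g)$ into three groups.

*Group 1: $\pi$ is playing or resting in round $t$.* These rounds are covered by $P$ intervals of $2^g$ rounds. If $g=0$, each interval contains at most $1\le B$ plays of $\sigma$. If $g\ge1$, a set of level $g$ has $\sum_{i\in S}q_{ig}>B$. Summing (3) over the arms shows that each interval contains at most $k\Gamma/B=B$ such plays. So the group has at most $BP$ plays.

*Group 2: the play is not in Group 1, and some arm of $S$ is blocked for $\pi$.* The last play of $\pi$ was at least $2^g$ rounds earlier, so the blocking delay exceeds $2^g$. By Lemma 2, the expected size of this group is at most $h\,\mathbb EC$.

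*Group 3: all remaining plays.* Here $S$ is available to $\pi$ and has value at least $\theta$, yet $\pi$ does not play. Hence $c_t(S)>2B$. Since $S$ has level $g$, we have $\sum_{i\in S}\sum_{j>g}p_{ij}\le B$, and so
$$\sum_{i\in S}\sum_{j>g}p_{ij}\,n_{ij}(t)>B.$$
Sum this inequality over the group. Fix a pull $(i,s)$ of $\pi$ and a scale $j$. They contribute $p_{ij}\le q_{ij}$ at most once for each pull of $i$ by $\sigma$ in $(s,s+2^j)$. By (3), their total contribution is at most $\Gamma$. Since $\pi$ makes at most $kP$ pulls, the group has at most $kPh\Gamma/B=hBP$ plays.

The expected number of plays in the three groups is at most $h\,\mathbb E[2BP+C]$, and each is worth less than $2\theta$. The total payment of $\pi$ is $\frac{\theta}{4B}(2BP+C)$, which proves the claim. ∎

*Proof of Theorem 4.* Given $\theta$ and $g$, PRICED-GREEDY is $(\theta,g)$-eager, and the value of each of its plays is at least its payment. Take $\sigma$ from Lemma 1 and sum Lemma 3 over the $K(h+1)$ types. Since the algorithm chooses its type uniformly, in a selected block
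$$\mathbb E[\text{total payment}]\ \ge\ 4\rho\cdot\mathbb E\bigl[\text{reward of }\sigma\text{ from values in }[\min\Theta,\,2\max\Theta)\bigr].\tag{4}$$
In case (b), this range contains every nonzero value. In case (a), the omitted plays are together worth at most $H\cdot\mu^*/(16H)\le R/16$. In both cases the right side is at least $2\rho R$. A block is selected with probability $1/2$, so the algorithm earns at least $\rho R$ in it.

It remains to sum over blocks. Set $v_t=0$ for $t>T$, which does not affect the first $T$ rounds. Conditional on the history before a block, the optimal policy's behavior in that block can be imitated from the state in which all arms are available. So $\mathrm{Rew}^*(T)$ is at most the sum of the values $R$ over the blocks. ∎

The proof gives two further conclusions. First, it bounds payments from below. The algorithm is thus a posted-price mechanism, with entry fee $\theta/2$, whose revenue is at least $\rho$ times the optimal welfare.

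Second, suppose all sets of positive value have at most $r$ arms. Then we may use $B=r+\Gamma$ instead. All such sets have level $0$, and Group 3 has at most $rPh\Gamma/B\le hBP$ plays. The better of the two choices of $B$ gives a ratio of $\tilde\Omega(1/\min\{r,\sqrt k\})$.

**Structured families.** We complement Theorem 3 with the following result, proved in Appendix B. Call $\mathcal I$ *totally unimodular* if its nonempty sets are the integer points of $\{x\in[0,1]^A:Qx\le b\}$, for a given totally unimodular matrix $Q$ and integer vector $b$. Examples include source-to-sink paths in an acyclic graph and the bipartite matchings of Theorem 3.

**Theorem 5.** *For a fixed instance, the following guarantees are attainable in time polynomial in the input size, $T$ and $d_{\max}$, up to an additive $O(kd_{\max})$.*

*(a) For matroid bases with deterministic delays, a reward of $\mathrm{Rew}^*(T)/5$.*

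*(b) For totally unimodular families with deterministic delays, a reward of $\mathrm{Rew}^*(T)/(h+3)$.*

*(c) If the delays are stochastic and $\kappa\ge1$ satisfies $\mathbb E(D_i-\kappa d_i)^+\le1/k$ for all $i$, the guarantees of (a) and (b) divided by $O(\kappa)$.*

If the variables $D_i/d_i$ have uniformly exponential tails, one can take $\kappa=O(\log(kH))$.

## 5 Bandit Setting

We now consider a fixed instance in which the player knows $\mathcal I$ and $H$ but none of the distributions. The player observes the rewards of the pulled arms and the availability of all arms.

**Bandit algorithm.** Time is divided into *cycles* of $3H$ rounds. At the start of cycle $n$, let $N_i$ be the number of earlier pulls of arm $i$. Let $X_i$ be their total reward, and let $Y_{ij}$ be the number of their delays that had scale $j$. With $x_n=\ln(4kH^2n^3)$, define
$$\bar\mu_i=\min\Bigl\{1,\frac{2(X_i+x_n)}{N_i}\Bigr\},\qquad \underline p_{ij}=\max\Bigl\{0,\frac{Y_{ij}-x_n}{2N_i}\Bigr\},\qquad b_i=\min\Bigl\{1,\frac{x_n}{N_i}\Bigr\}.$$
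If $N_i=0$, set $\bar\mu_i=b_i=1$ and $\underline p_{ij}=0$.

**Algorithm 1: PRICED-UCB.** In each cycle:

1. Play a set $S_0\in\mathcal I$ maximizing $\bar\mu$, then idle for $H-1$ rounds.
2. Run one selected block of PRICED-GREEDY with $\bar\mu$ and $\underline p$ in place of $\mu$ and $p$, and with $\Theta=\{2^{-a}\bar\mu(S_0):0\le a\le h+4\}$.
3. Idle for $H$ rounds, so that every delay is observed.

**Regret analysis.** Call a cycle *nice* if, for all $i$ and $j$,
$$\mu_i\le\bar\mu_i\le4\mu_i+4b_i,\qquad \underline p_{ij}\le p_{ij}\le4\underline p_{ij}+4b_i.$$

**Lemma 4.** *Cycle $n$ is nice with probability at least $1-n^{-2}$.*

In a nice cycle the algorithm overestimates rewards and underestimates prices. It is therefore eager for the true instance, and Lemma 3 applies. This leads to the following bound. Both proofs are in Appendix C.

**Theorem 6.** *With $\rho$ as in Theorem 4(a), the $(\rho/24)$-regret of PRICED-UCB is*
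$$O\bigl(k\sqrt r\,H\,(H+\log(kHT)\log T)\bigr).$$

Two questions remain open. For matroid bases with arbitrary delays, our results place the optimal exponent between $1/9$ and $1/2$. Also, Lemma 2 uses the independence of delays across arms, and we do not know the threshold without it.

## A Hardness: Omitted Proofs

### Proof of Theorem 2

(a) Given a graph $G$ on $n$ vertices, create an arm of reward $1$ for each vertex and an arm of reward $0$ for each edge. All delays equal $n$. For each vertex, the set consisting of that vertex and its incident edges is feasible. The sets played in the first $n$ rounds must be disjoint, so $\mathrm{Rew}^*(n)=\alpha(G)$. Since $n\le k\le n^2$, Theorem 1 gives the claim.

(b) We adapt the lower bound for online independent sets (Halldórsson et al., 2002). Let $n\ge2$. Create arms $e_{s,a,t}$ for $1\le s<t\le n$ and $a\in\{0,1\}$, all with delay $n$. Then $k=n(n-1)$. Draw independent uniform bits $\xi_1,\dots,\xi_n$. In round $t\le n$, the two sets
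$$S_{t,a}=\{e_{t,a,t'}:t'>t\}\cup\{e_{s,\xi_s,t}:s<t\},\qquad a\in\{0,1\},$$
have value $1$, and all other sets have value $0$.

The sets $S_{t,1-\xi_t}$ are disjoint, so the optimum is $n$. Playing $S_{t,\xi_t}$ blocks every later set of positive value, and the algorithm has no information on $\xi_t$ in round $t$. Each rewarding play is therefore its last with probability at least $1/2$. Its expected reward is at most $2$, and this also holds for some fixed choice of the bits. ∎

### Proof of Proposition 1

(a) Let $\mathcal I=\{\emptyset,A\}$, with all rewards equal to $1$. Each delay is $k+1$ with probability $1/k$, and $1$ otherwise. Then $d_i=2$ and $V=k/2$. Each play draws some long delay with probability at least $1/2$, and at most $\lceil T/(k+1)\rceil$ plays can do so. Hence $\mathrm{Rew}^*(T)\le2k\lceil T/(k+1)\rceil$.

(b) Take one arm $o$ with reward $1$ and delay $1$. Add $ms$ arms with reward $0$ and delay $m$, where $s=\lceil m^\epsilon\rceil$, and partition them uniformly at random into $m$ groups of size $s$. A nonempty set is feasible if it contains $o$ together with either a whole group or more than half of the other arms. Cycling through the groups earns $1$ per round.

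Supersets of nonempty feasible sets are feasible. So the oracle may answer a query $F$ with $F$ itself if $F$ is feasible, and with $\emptyset$ otherwise. Treat plays as queries too.

Compare the algorithm's run with its run on the instance that has no groups. A fixed set with at most half of the $ms$ arms contains a group with probability at most $m2^{-s}$. The two runs therefore agree except with probability $\mathrm{poly}(m)\,2^{-s}$. Without groups, any two nonempty feasible sets share an arm of delay $m$, so the reward is at most $\lceil T/m\rceil$. For polynomially bounded $T\ge m$, the ratio is $O(1/m)=O(k^{-1+\epsilon})$. ∎

### Proof of Theorem 3

**Construction.** Let $G$ have $n\ge2$ vertices and independence number $\alpha$. Put $m=24n^6$ and $M=(mn)^2$. Take $m$ disjoint copies of the following system. There is one job for each vertex and one for each edge of $G$. The arms are workers of three kinds.

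| Worker | Jobs it can serve | Reward | Delay |
|---|---|---|---|
| $y_v$ | vertex $v$ | $1$ | $M$ with probability $1/M$, else $1$ |
| $x_v$ | vertex $v$ and all edges at $v$ | $0$ | $1$ |
| $a_e$ | edge $e$ | $0$ | $n$ with probability $1/m$, else $1$ |

A nonempty set of workers is feasible if it can be perfectly matched to the jobs of all $m$ copies. These sets are the bases of a transversal matroid. We have $k=O(n^8)$ and $d_{\max}=M\le k^2$, and all mean delays are below $2$. We prove that
$$\tfrac18\,\alpha mM\le\mathrm{Rew}^*(M)\le5\,\alpha mM.\tag{5}$$
A $k^{1/9}$-approximation would then estimate $\alpha$ within $O(n^{8/9})$, which is NP-hard by Theorem 1.

Say that $y_v$ *fails* when it draws the delay $M$. It then stays blocked for the rest of the horizon.

**Upper bound.** Call a round *early* if fewer than $2\alpha m$ failures precede it, and *late* otherwise. The expected reward in early rounds equals $M$ times the expected number of failures in them. Let $F_t$ be the number of failures in round $t$. The number of early failures is at most $2\alpha m+\sum_t(F_t-1)^+$. Moreover,
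$$\mathbb E(F_t-1)^+\le\mathbb E\binom{F_t}2\le\frac12\Bigl(\frac{mn}M\Bigr)^2=\frac1{2M}.$$
So the early rounds yield at most $3\alpha mM$ in expectation.

Any vertex set $W$ spans at least $|W|-\alpha$ edges, because deleting one endpoint of each spanned edge leaves an independent set. Hence, at the first late round, the copies together contain at least $2\alpha m-\alpha m\ge m$ edges $e=uv$ for which both $y_u$ and $y_v$ have failed. Fix $m$ of them.

For each such edge, jobs $u$ and $v$ must be served by $x_u$ and $x_v$, so every late play uses $a_e$. With probability $1-(1-1/m)^m\ge1/2$, one of these $m$ workers draws the delay $n$. The next play is then at least $n$ rounds later, and this can happen at most $M/n$ times. The expected number of late plays is thus at most $2M/n$. Each earns at most $mn$, so the late rounds yield at most $2mM$. This proves the upper bound in (5).

**Lower bound.** Fix a maximum independent set $U$, and call the workers $y_v$ with $v\notin U$ *backups*. Call a copy *good* if none of its workers $a_e$ is blocked, or if exactly one is blocked and none of its backups has failed.

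Our policy idles unless all copies are good. When they are, it assigns vertex $v$ to $y_v$ if $v\in U$ and $y_v$ is available, and to $x_v$ otherwise. It assigns each edge $e$ to $a_e$. If some $a_e$ is blocked, it picks an endpoint $v\notin U$ of $e$, and reassigns $e$ to $x_v$ and $v$ to the backup $y_v$.

Draw all delays $D_{i,t}$ in advance and fix a copy. Let $Z_t$ be the event that $D_{a_e,s}=n$ for some edge $e$ of the copy and some round $s\in(t-n,t)$. Put $\eta=n^3/m$. Then $\mathbb P(Z_t)\le\eta$, and two workers $a_e$ are blocked in round $t$ with probability at most $\eta^2$.

In round $s$ the policy uses at most one backup in the copy, and only if $Z_s$ holds. That backup fails with probability $1/M$, conditionally on the past and on all delays of the workers $a_e$. Also, $Z_s$ and $Z_t$ are independent when $t-s\ge n$. Therefore
$$\mathbb P(Z_t\text{ holds and a backup has failed before }t)\le\frac1M\sum_{s<t}\mathbb P(Z_s\cap Z_t)\le\eta^2+\frac{n\eta}M\le2\eta^2.$$

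By a union bound over the copies, the policy idles in round $t$ with probability at most $3m\eta^2=1/8$. Each $y_v$ with $v\in U$ is available in round $t\le M$ with probability at least $(1-1/M)^M\ge1/4$. So it is pulled with probability at least $1/8$. Summing over these $\alpha m$ workers and the $M$ rounds proves the lower bound in (5).

**Matchings.** Let the arms instead be the edges of the job–worker graph, and let the nonempty feasible sets be the matchings that cover all jobs. The unique edge at $y_v$ or $a_e$ inherits that worker's reward and delay. Edges at $x_v$ have reward $0$ and delay $1$. Again $k=O(n^8)$, and the proof of (5) is unchanged. ∎

## B Full-Information Setting: Omitted Proofs

### Proof of Theorem 5

Assume $V>0$. Let $\mathcal K$ be the convex hull of the nonempty feasible sets. Solve the linear relaxation and write its solution as $z=\lambda w$, with $w\in\mathcal K$ and $0<\lambda\le1$. Then
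$$V=\lambda\,\mu\cdot w,\qquad \lambda w_i\le1/d_i.$$
We have $\lambda\ge1/d_{\max}$, since otherwise $z$ could be scaled up. Discard the arms with $w_i=0$. By (1) and $V\le k$, it suffices to compare the reward with $TV$.

**(a)** We use the following consequence of the matroid intersection theorem (Edmonds, 1970). Suppose a vector lies in the base polytope of one matroid and in the independence polytope of another. Then one can find in polynomial time a basis of the first that is independent in the second and has at least the weight of the vector. We apply this twice. Each time, the first matroid is a direct sum of copies of the given matroid, restricted to the support of the vector, and the second is a partition matroid.

Let $n=\lceil\lambda T/5\rceil$ and $\ell_i=\lfloor1/w_i\rfloor$. Place the vector $w$ in each of $2n$ slots. For arm $i$, divide the slots into consecutive intervals of length $\ell_i$, with the last one possibly shorter. The arm has mass at most $1$ in each interval. Rounding gives bases $S_1,\dots,S_{2n}$ of total reward at least $2n\,\mu\cdot w$, in which arm $i$ occurs at most once per interval. Among any three consecutive occurrences of $i$, the first and third are then at least $\ell_i+1$ slots apart.

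Next merge slots $2s-1$ and $2s$ into a new slot $s$, which holds the average of their two bases. Each occurrence now has mass $1/2$. The first and third of three consecutive occurrences of $i$ are at least $\ell_i/2$ new slots apart.

Link two consecutive occurrences if they are less than $\ell_i/4$ new slots apart, including when they share a slot. No two links are adjacent. So the resulting clusters have at most two occurrences, and mass at most $1$. Round again, with the clusters as the parts of the partition matroid. This gives bases $S'_1,\dots,S'_n$ of total reward at least $n\,\mu\cdot w$. Any two occurrences of $i$ lie in different clusters, so their distance is at least
$$\lceil\ell_i/4\rceil\ge(\ell_i+1)/5>1/(5w_i).$$

Play $S'_s$ in round $1+\lfloor5(s-1)/\lambda\rfloor$, which is at most $T$. Two pulls of $i$ are at least $\lfloor1/(\lambda w_i)\rfloor\ge d_i$ rounds apart. The schedule is therefore feasible, and it earns at least $TV/5$.

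**(b)** Let $N$ be the least power of two with $N\ge\lambda d_{\max}$. Then $N\le H$ and $N/\lambda\le2d_{\max}$. By total unimodularity, there is an integer point $x\in N\mathcal K$ with $x\le\lceil Nw\rceil$ and $\mu\cdot x\ge N\mu\cdot w$.

We split $x$ as in Baum & Trotter (1978). For an integer point $u\in2^j\mathcal K$ with $j\ge1$, consider the polytope
$$\{y:\ y\in2^{j-1}\mathcal K,\ \ u-y\in2^{j-1}\mathcal K,\ \ \lfloor u/2\rfloor\le y\le\lceil u/2\rceil\}.$$
It contains $u/2$, and it is integral by total unimodularity. Splitting recursively gives feasible sets $S_1,\dots,S_N$ with sum $x$. Arm $i$ occurs at most $\lceil2^jw_i\rceil$ times in each aligned run of $2^j$ sets.

Play these sets cyclically. After $S_s$, make the next play $\lceil2\nu(s)/\lambda\rceil$ rounds later, where $\nu(s)$ is the largest power of two dividing $s$. The gap after $S_N$ is at least $d_{\max}$, so different periods do not conflict.

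Suppose arm $i$ occurs twice within a period, and let $2^j$ be the largest power of two not exceeding $1/w_i$. The two occurrences lie in different aligned runs of length $2^j$. They are therefore separated by a gap of at least $2^{j+1}/\lambda>1/(\lambda w_i)\ge d_i$, and the schedule is feasible.

Since $\sum_{s\le N}\nu(s)=N+\frac N2\log_2N$, a period lasts at most $(N/\lambda)(h+3)$ rounds. It earns at least $(N/\lambda)V$. The reward in $T$ rounds is thus at least $TV/(h+3)-2d_{\max}V$.

**(c)** Put $\hat d_i=\min\{\lceil\kappa d_i\rceil,d_{\max}\}\le2\kappa d_i$. With these deterministic delays, the relaxation has value at least $V/(2\kappa)$. Compute the schedule of (a) or (b) for them and for $\lfloor T/3\rfloor$ rounds.

Follow this schedule, but suspend it whenever some arm $i$ is still blocked at least $\hat d_i$ rounds after its pull. Every scheduled set is then available when its turn comes. The total suspension is at most the sum of $(D_{i,t}-\hat d_i)^+$ over all pulls, which has mean at most $T/3$. By Markov's inequality, each scheduled play is made by round $T$ with probability at least $1/2$. Whether it is made is decided before its reward is drawn. We therefore earn at least half of the schedule's reward in expectation. ∎

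## C Bandit Setting: Omitted Proofs

### Proof of Lemma 4

A variable $Z\in[0,1]$ with mean $a$ satisfies $\mathbb Ee^Z\le e^{2a}$ and $\mathbb Ee^{-Z}\le e^{-a/2}$. By Markov's inequality, a sum of $N$ independent copies lies in
$$[\,Na/2-x_n,\ 2Na+x_n\,]$$
except with probability $2e^{-x_n}$.

Apply this to the reward and the $h$ scale indicators of each arm, for every sample size $N\le2Hn$. Since $h+1\le H$, the total failure probability is at most $4kH^2ne^{-x_n}=n^{-2}$. Substituting these bounds into the definitions of $\bar\mu_i$ and $\underline p_{ij}$ gives the required inequalities with $x_n/N_i$ in place of $b_i$. The inequalities involving $b_i$ are trivial when $b_i=1$, and all of them are trivial when $N_i=0$. ∎

### Proof of Theorem 6

Let $R=\mathrm{Rew}^*(H)\le rH$. Condition on the history before a nice cycle. Let $\underline c_t$ be the price (2) computed from $\underline p$.

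If an available feasible set has $\mu(S)\ge\theta$ and $c_t(S)\le2B$, then $\bar\mu(S)-\frac\theta{4B}\underline c_t(S)\ge\theta/2$. So Step 2 is $(\theta,g)$-eager for the true instance, and (4) holds for its true payments.

Every true value is at most $\bar\mu(S_0)=\max\Theta$. The plays of $\sigma$ with value below $\min\Theta$ are together worth at most
$$\bar\mu(S_0)/16\le(R+b(S_0))/4.$$
By Lemma 1 and (4), the expected total payment in Step 2 is at least $2\rho R-\rho\,b(S_0)$.

We next compare payments with rewards. Since $1+n_{ij}(t)\le2^j$, niceness gives $c_t(S)\le4\underline c_t(S)+8H\,b(S)$. Also $\theta\le r$ and $B\ge2\sqrt k$. Each play $A_t$ of Step 2 therefore satisfies
$$\frac\theta2+\frac\theta{4B}c_t(A_t)\ \le\ 4\bar\mu(A_t)+\frac{2\theta H}B\,b(A_t)\ \le\ 16\mu(A_t)+(16+H\sqrt r)\,b(A_t).$$
It follows that the expected reward of a nice cycle is at least
$$\frac{\rho R}8-H\sqrt r\;\mathbb E\sum_tb(A_t),$$
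where the sum covers all plays of the cycle, including $S_0$.

An arm is pulled at most $H+1$ times per cycle. At its $m$-th pull, the count $N_i$ in use is thus at least $m/2$ whenever $m\ge2H+2$. Over the whole horizon,
$$\sum_{t\le T}b(A_t)\le k\,(2H+2+2x_T\ln T).$$

There are $n_0=\lfloor T/(3H)\rfloor$ complete cycles, and $\mathrm{Rew}^*(T)\le3(n_0+1)R$. By Lemma 4, the expected number of cycles that are not nice is below $2$. The $(\rho/24)$-regret is therefore at most
$$\frac{3\rho R}{8}+k\sqrt r\,H\,(2H+2+2x_T\ln T),$$
which is the stated bound. ∎
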